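# Relay Planning with Model Hand-Offs for Indirect-Communication Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Where no network exists, federated learning can run on mobile transporters that carry models between the server and the clients. In the FedEx framework every tour passes through the server, so slow transporters are of little use to distant clients. This paper lets transporters hand models to one another. We consider $K$ transporters with arbitrary speeds in an arbitrary metric, with instantaneous transfers, no battery limits, and a fleet positioned in advance.

Our main result is a polynomial-time algorithm that finds a tree of closed tours whose synchronous round is within a universal constant of the best such tree. The same plan is within $O(\log\log K)$ of arbitrary trajectories, and trees of closed tours cannot guarantee a smaller order. If each delivery may use at most $h$ transporters, for fixed $h$, the worst-case loss is $\Theta(K^{1/(2h)})$ in general metrics and $\Theta(K^{1/(3h-1)})$ in the Euclidean plane. In particular, forbidding hand-offs costs $\Theta(\sqrt K)$.

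Finally, suppose that the global loss is smooth and non-convex, data heterogeneity is unrestricted, and one client is located at the server. Then minibatch SGD on the computed plan is within $O(\log\log K)$ of the best worst-case training time of any zero-respecting algorithm, even one with randomized and adaptive routes.

## I. Introduction

Federated learning (FL) trains one model on data that stay with many clients. It relies on repeated exchanges between a server and the clients, and most of its theory takes the communication channel for granted. Sensors in forests, in mountains or at sea often have no such channel.

Bian, Shen and Xu [1] proposed FedEx for this situation. Each of $K$ transporters, possibly of different speeds, repeatedly flies a closed tour from the server through its assigned clients. The convergence bound of the synchronous version grows with the longest round trip time, and short tours are sought by Gibbs sampling and local search.

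When speeds differ, returning every transporter to the server is costly. Suppose that one aircraft and many slow robots serve a distant field of sensors. Either the aircraft visits every sensor, or some robots make the long trip to the server in every round. It can be much faster for the aircraft to leave the model at one sensor, where the robots pick it up.

Hand-offs make planning harder. Delays add up along a chain of transporters, and different clients may need to divide the available time differently among the speed classes. Planning each class separately against the same deadline multiplies that deadline by the number of classes. It is also unclear whether closed tours are a good design, since transporters could follow irregular trajectories and meet anywhere.

We address these questions when flight time is the only communication cost and the initial positions can be chosen. The contributions are as follows.

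- We give a polynomial-time constant-factor approximation for the best *relay plan*, which is a tree of closed tours joined at client sites. The constant is independent of the metric, the number of clients and the fleet (Theorem 3).
- We show that the worst-case loss of relay plans against arbitrary trajectories is $\Theta(\log\log K)$. The loss is constant for a bounded number of distinct speeds (Theorems 3 and 4).
- We determine the worst-case loss at every fixed relay depth $h$: it is $\Theta(K^{1/(2h)})$ in general metrics and $\Theta(K^{1/(3h-1)})$ in the plane. FedEx is the case $h=1$ (Theorem 4).
- For a smooth global loss with unrestricted heterogeneity and a client at the server, we determine the optimal training time of zero-respecting algorithms, over all routes, to within $O(\log\log K)$ (Theorems 1 and 2).

Section II reviews earlier work, and Section III states the model. Section IV defines relay plans. Section V relates their delay to training time. Section VI presents the planning algorithm, Section VII determines the price of limited relaying, and Section VIII concludes. Proofs are in the appendices.

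## II. Related Work

**Routing with Nonuniform Speeds.** Without hand-offs, minimizing the longest round trip is the heterogeneous traveling salesman problem. Gørtz, Molinaro, Nagarajan and Ravi [2] gave a constant-factor approximation, and Li [3] recently improved the guarantees. These results compete only with tours through the depot. By Theorem 4, even the best such tours can be $\Omega(\sqrt K)$ times slower than a relay plan.

**Delivery with Hand-Offs.** Relaying between message ferries was studied through heuristics in [4]. Held, Könemann and Vygen [5] allow hand-overs between vehicles of equal speed. For unequal speeds and given starting positions, there are algorithms for delivering one package [6], [7] and for broadcasting on a line segment [8]. We know of no earlier approximation guarantee for reaching many destinations in a general metric with both unequal speeds and hand-offs.

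**Time Complexity of Distributed Learning.** Tyurin and Richtárik [9] determine optimal training times when the communication delays are given. Here the algorithm chooses the delays by moving the fleet. Our lower bound uses the hard function of [11], [12] and the known idea of splitting its terms among distant nodes [10].

**Network Design.** Our rounding combines filtering [13], its use in connected facility location [14], and tour splitting [16]. Retaining only geometrically separated scales is familiar from [2] and [15]. The new ingredient is a linear program that couples the speed scales through one time budget per client, together with a proof that every relay plan, and every family of trajectories, yields a solution to it.

## III. Problem Formulation

One server and $N$ clients jointly minimize

$$f(x)=\frac1N\sum_{i=1}^N f_i(x).$$

In each time slot, client $i$ can compute one stochastic gradient of $f_i$ at a point chosen at the start of the slot.

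The devices are stationary. Their distinct locations, called *sites*, form a set $X$ with $|X|\ge2$, and the server is at site $0$. The sites lie in a metric space in which any two points are joined by a shortest path, such as the plane or a network of flight corridors. The distance between sites $i$ and $p$ is $D_{ip}$.

The $K$ transporters have maximum speeds $V_1\ge\dots\ge V_K>0$. Devices and transporters can store data, and they exchange data instantly when they are at the same point. There are no energy budgets. Initial positions are free, since positioning is paid for once while rounds are repeated. Remark 3 discusses transmission times.

Throughout, let

$$\Lambda=\log_2(2q),\qquad q=\min\{\text{number of distinct speeds},\ 1+\log_4K\}.$$

Thus $\Lambda=O(\log\log K)$, and $\Lambda=O(1)$ for a bounded number of distinct speeds.

## IV. FL via Relayed Model Delivery

### A. Relay Plans

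A *relay plan* arranges some of the transporters in a tree rooted at the server. Each of them has a closed tour of sites that starts at its *hub*. The hub of a child of the server is site $0$. Any other hub is a site on the parent's tour. Every client outside site $0$ is assigned to one tour through its site. The transporters on the tree path to that tour form the client's *chain*.

The *depth* of the plan is the largest number of transporters on a path from the root. Plans of depth one are the route designs of FedEx.

### B. Round Trip Time

Let $\Delta_k$ be the length of the tour of transporter $k$ divided by $V_k$. Let $S_k$ be the sum of the round trip times of $k$ and its ancestors. The *delay* of the plan is

$$\Delta=\max_k S_k .$$

At depth one, this is the FedEx-Sync objective $\max_k\Delta_k$. We write $\Delta^*$ for the least delay of a relay plan, and $\Delta_h^*$ for the least delay at depth at most $h$.

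A round has two communication phases, each lasting at most $\Delta$.

- **Download.** Each transporter flies its tour once its parent has finished, and leaves the global model at every stop.
- **Upload.** Each transporter flies its tour once all its children have finished. It adds up its clients' updates and its children's deposits, and leaves the sum at its hub.

A transporter never needs to carry more than one model-sized vector.

### C. Arbitrary Schedules

A *schedule* is any family of trajectories that respects the speed limits. It *reaches* a site by time $T$ if a message held by the server at time $0$ can get there by time $T$ through a finite sequence of meetings. Meetings may occur anywhere.

Let $B^*$ be the infimum of the times by which some schedule reaches all sites. No method can distribute a new model faster than $B^*$, and $B^*\le\Delta^*\le\Delta_h^*$.

## V. Convergence Analysis

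### A. Assumptions

**Assumption 1 (Smooth Global Loss).** Each $f_i$ is differentiable, $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\delta$.

**Assumption 2 (Gradient Noise).** Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$.

No bound is placed on the differences between the local losses.

### B. Convergence Bound

Start from the model $0$. Between download and upload, each client averages $J=\max\{1,\lceil2\sigma^2/(N\varepsilon^2)\rceil\}$ stochastic gradients at the current model. The server then takes a step of size $1/L$ using the mean over clients.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\varepsilon^2\le L\delta$. On a relay plan of delay $\Delta$, this method finds $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ in time*

$$O\!\left(\frac{L\delta}{\varepsilon^2}\Big(\Delta+1+\frac{\sigma^2}{N\varepsilon^2}\Big)\right).$$

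*Proof.* See Appendix A, which is the standard minibatch analysis. ∎

### C. Lower Bound

Each party *knows* a set of coordinates, which is initially empty. A client learns the coordinates that are nonzero in its stochastic gradients, and parties at the same point pool what they know.

An algorithm is *zero-respecting* if each query is supported on coordinates known to the querying client, and the output is supported on coordinates known to some party. Queries and trajectories may depend on random bits and on all past answers at all clients. Both FedEx algorithms, started at $0$, belong to this class.

**Theorem 2.** *There is a universal $c>0$ with the following property. Suppose that some client is at site $0$ and that $\varepsilon^2\le cL\delta$. Suppose that a zero-respecting algorithm outputs by time $t$ a point with $\mathbb E\|\nabla f\|^2\le\varepsilon^2$ on every instance, of any dimension, satisfying Assumptions 1 and 2. Then*

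$$t\ge c\,\frac{L\delta}{\varepsilon^2}\Big(\frac{\Delta^*}{\Lambda}+1+\frac{\sigma^2}{N\varepsilon^2}\Big).$$

*Proof.* See Appendix B. ∎

**Remark 1.** The two theorems identify the delay as the quantity that route planning should minimize. The client at site $0$ excludes a remote server that the clients could bypass by aggregating among themselves.

**Remark 2.** The local losses in the lower bound can have smoothness constants of order $NL$. Theorem 2 therefore makes no claim about the narrower class in [1], where every $f_i$ is $L$-smooth and has bounded gradients.

## VI. Client Assignment and Route Planning

### A. Speed Tiers

Fix an integer $\alpha\ge4$. Let $P_k=V_1+\dots+V_k$, $b_1=1$ and $b'_0=0$. For $j=1,2,\dots$, define

$$v_j=V_{b_j},\qquad b'_j=\max\{k:V_k>v_j/\alpha\},\qquad C_j=P_{b'_j},\qquad b_{j+1}=\min\{k:P_k\ge\alpha C_j\}.$$

Stop at the first $j=m$ for which the last set is empty, and put $b_{m+1}=K+1$. Since $b'_j<b_{j+1}\le b'_{j+1}$ for $j<m$, we have

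$$v_{j+1}\le v_j/\alpha,\qquad C_{j+1}\ge\alpha C_j,\qquad C_1\ge V_1. \tag{1}$$

In particular, $m\le q$.

We partition the fleet in two ways. The algorithm uses *crews*. Crew $j$ consists of the transporters with $b'_{j-1}<k\le b'_j$. Each is faster than $v_j/\alpha$, and their total speed is at least $3C_j/4$.

The analysis uses *tiers*. Transporter $k$ has tier $\ell(k)=j$ if $b_j\le k<b_{j+1}$. The speeds in tier $j$ are at most $v_j$ and sum to less than $\alpha C_j$. Hence (1) gives

$$\sum_{k:\,\ell(k)\le j}2^{\,j-\ell(k)}V_k\le2\alpha C_j. \tag{2}$$

### B. Linear Relaxation

Crew $j$ will bring the model close enough to each site for the next crew to continue. Since sites differ in urgency, the crew serves several networks, one for each time allowance $\tau$. Covering a network in time $\tau$ consumes a total speed equal to its length divided by $\tau$.

For a guess $T>0$, the allowances of crew $j$ are $\mathcal C_j=\{T,T/2,\dots,T/2^{j-1}\}$. For $j\le m$ and $\tau\in\mathcal C_j$, introduce two families of nonnegative variables:

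- $y^{j\tau}_e$ indicates that the pair of sites $e$ is an edge of network $(j,\tau)$;
- $z^{j\tau}_{ip}$ indicates that site $i$ uses this network and leaves it at site $p$.

Write

$$t_j(i)=\sum_{\tau,p}\tau\,z^{j\tau}_{ip},\qquad a_j(i)=\sum_{\tau,p}D_{ip}\,z^{j\tau}_{ip},\qquad a_0(i)=D_{0i}.$$

Let $\partial U$ be the set of pairs with exactly one end in $U$. The program $\mathrm{LP}(T)$ requires, for all $i\in X$, $j\le m$, $\tau\in\mathcal C_j$ and $U\subseteq X\setminus\{0\}$,

$$\sum_{\tau,p}z^{j\tau}_{ip}=1,\qquad a_m(i)=0, \tag{3}$$

$$\sum_{e\in\partial U}y^{j\tau}_e\ge\sum_{p\in U}z^{j\tau}_{ip}, \tag{4}$$

$$\sum_{\tau}\frac1\tau\sum_eD_e\,y^{j\tau}_e\le\alpha C_j, \tag{5}$$

$$\sum_{j=1}^m\Big(t_j(i)+\frac{a_{j-1}(i)}{v_j}\Big)\le9T. \tag{6}$$

Constraint (4) says that the capacities $y^{j\tau}$ support a flow from site $0$ that delivers $z^{j\tau}_{ip}$ to each $p$. The program therefore has a formulation of polynomial size.

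**Lemma 1.** *$\mathrm{LP}(T)$ is feasible if either of the following holds.*

*(a) Some relay plan has delay at most $T/16$.*

*(b) Some finitely supported distribution over schedules reaches each site with probability at least $1/2$ by time $T/(16\log_2(2m))$.*

*Proof.* See Appendix C. ∎

### C. Rounding

To *thin* a set of sites with radii $r_i$, start with $Z=\{0\}$ and give site $0$ radius zero. Scan the sites in order of increasing radius, and add $i$ whenever its distance to $Z$ exceeds $4r_i$. Afterwards, every scanned site $i$ is within $4r_i$ of $Z$, and

$$D_{ii'}>4\max\{r_i,r_{i'}\}\quad\text{for distinct }i,i'\in Z. \tag{7}$$

Given a solution of $\mathrm{LP}(T)$, perform the following steps for $j=1,\dots,m$.

1. **Classify.** Give site $i$ the largest allowance $\tau_j(i)\in\mathcal C_j$ that is at most $4t_j(i)$, and the radius $r_i=4a_j(i)$.
2. **Connect.** For each $\tau$, thin the sites of allowance $\tau$ to a set $Z_{j\tau}$. Form a path through $Z_{j\tau}$ by doubling and shortcutting its minimum spanning tree.
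3. **Split.** Process the paths one at a time. While the path of allowance $\tau$ is unfinished, give its next stretch of length $192\alpha V_k\tau$ to an unused member $k$ of crew $j$. The last stretch may be shorter.
4. **Attach.** Let $A(u)$ be the least $S_{k'}$ among tours of earlier crews through $u$. Set $A(0)=0$, and $A(u)=\infty$ for other sites on no such tour. If the stretch of $k$ contains a site, let $p$ be the first one and choose the hub $u$ minimizing $A(u)+2D_{up}/V_k$. The tour goes from $u$ through the sites of the stretch and back. Its parent is the tour attaining $A(u)$, or the server if $u=0$.

Finally, assign each client outside site $0$ to a tour through its site with the least $S_k$. Delete the tours that belong to no chain.

**Lemma 2.** *The rounding produces a relay plan of depth at most $m$ and delay at most $27648\,\alpha T$.*

*Proof.* See Appendix D. ∎

The full algorithm starts from $T=\max_iD_{0i}/(16V_1)$, doubles $T$ until $\mathrm{LP}(T)$ is feasible, and rounds a solution.

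**Theorem 3.** *Let $c_0=10^6$. The algorithm returns a relay plan of depth at most $m$ and delay*

$$\Delta\le c_0\,\alpha\,\min\{\Delta^*,\ \log_2(2m)\,B^*\}.$$

*It runs in polynomial time on rational inputs. Moreover, there is a distribution $\mu$ on $X$ such that every schedule reaches a set of $\mu$-mass less than $1/2$ by time $\Delta/(c_0\alpha\log_2(2m))$.*

*In particular, $\alpha=4$ gives $\Delta=O(\Delta^*)$ and $\Delta=O(\Lambda B^*)$.*

*Proof.* See Appendix E. ∎

**Remark 3.** Suppose that each stop takes a transmission time of at most $\gamma D_{\min}/V_1$, where $D_{\min}$ is the least distance between sites. Then every round trip time, and hence the delay guarantee, grows by a factor of at most $1+\gamma$. General transmission times and the energy budgets of [1] are not covered.

**Remark 4.** The constant $c_0$ has not been optimized and is too large to be a practical performance estimate. For $K=1$, computing $\Delta^*$ is the metric traveling salesman problem, so exact planning is NP-hard.

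## VII. The Price of Limited Relaying

Each hand-off adds operational complexity, so a designer may wish to limit the depth. The next theorem gives the cost of doing so. Worst cases are taken over all client layouts and all fleets of at most $K$ transporters.

**Theorem 4.** *As $K\to\infty$, the following hold.*

*(i) For fixed $h\ge1$, the worst case of $\Delta_h^*/B^*$ in general metrics is $\Theta(K^{1/(2h)})$.*

*(ii) For fixed $h\ge1$, the worst case of $\Delta_h^*/B^*$ in the Euclidean plane is $\Theta(K^{1/(3h-1)})$.*

*(iii) The worst case of $\Delta^*/B^*$ in general metrics is $\Theta(\log\log K)$.*

*The lower bounds in (i) and (ii) already hold for $\Delta_h^*/\Delta_{h+1}^*$.*

*Proof.* See Appendix F. ∎

**Remark 5.** In the plane, the worst-case loss has order $K^{1/2}$ without hand-offs, $K^{1/5}$ with one hand-off per delivery, and $K^{1/8}$ with two. The remaining loss in (iii) arises because a relay plan charges every stop for a whole tour, whereas a general schedule can benefit from serving urgent stops first.

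## VIII. Conclusion

For fleets with unequal speeds, hand-offs can shorten a round of indirect-communication FL by a factor of order $\sqrt K$. When flight time is the only communication cost, the best relay plan can be approximated within a universal constant, and such plans lose $\Theta(\log\log K)$ against arbitrary trajectories in the worst case. It remains open whether $B^*$ itself has a constant-factor approximation, which would require more general schedules. Hand-offs under battery limits and under the asynchronous objective of [1] are also open.

## Appendix A: Proof of Theorem 1

The averaged gradient is unbiased and has variance at most $\sigma^2/(NJ)\le\varepsilon^2/2$. By smoothness,

$$\mathbb Ef(x^{r+1})\le\mathbb Ef(x^r)-\frac1{2L}\mathbb E\|\nabla f(x^r)\|^2+\frac{\varepsilon^2}{4L}.$$

Sum over $R=\lceil4L\delta/\varepsilon^2\rceil$ rounds, and choose $\hat x$ uniformly from $x^0,\dots,x^{R-1}$. Then $\mathbb E\|\nabla f(\hat x)\|^2\le2L\delta/R+\varepsilon^2/2\le\varepsilon^2$. Each round lasts at most $2\Delta+J+1$. ∎

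## Appendix B: Proof of Theorem 2

We use the following function from [11], with the constants of [12]. For every $n$ there is a function $F=\sum_{s=1}^ng_s$ on $\mathbb R^n$, with smooth terms, such that:

- $g_1$ depends only on $x_1$;
- for $s\ge2$, $g_s$ depends only on $(x_{s-1},x_s)$ and vanishes when $|x_{s-1}|\le1/2$;
- $\nabla F$ is $152$-Lipschitz and $F(0)-\inf F\le12n$;
- $\|\nabla F(x)\|>1$ whenever $x_n=0$.

Set $\lambda=304\varepsilon/L$, $n=2\lfloor L\delta/(14592\varepsilon^2)\rfloor$ and $f(x)=(L\lambda^2/152)F(x/\lambda)$. Then Assumption 1 holds, and $\|\nabla f(x)\|>2\varepsilon$ whenever $x_n=0$. For small enough $c$, we have $n=\Theta(L\delta/\varepsilon^2)$.

Theorem 3 with $\alpha=4$ provides a distribution $\mu$ such that every schedule reaches mass less than $1/2$ by time $T_0=\Delta^*/(4c_0\Lambda)$. Give all odd terms of $f$ to a client at site $0$. Give each even term $s$ to a client $I_s$ whose site is drawn independently from $\mu$. Let $f_i$ be $N$ times the sum of the terms of client $i$, and use exact gradients.

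Let $t_s$ be the first time at which some party knows coordinate $s$. For $s\ge2$, it can be discovered only by the holder of term $s$, and only after that holder knows coordinate $s-1$. In particular, $t_n\ge n$.

Fix an even $s$. Condition on the algorithm's random bits and on the holders of the earlier terms. Consider the execution in which terms $s,\dots,n$ are deleted. It is independent of $I_s$. It agrees with the true execution until $I_s$ knows coordinate $s-1$, because until then the deleted terms contribute nothing to any answer.

In this execution, coordinate $s-1$ originates only at site $0$. If $t_{s-1}$ is finite, the trajectories from that time onward form a schedule independent of $I_s$. Therefore

$$t_s\ge t_{s-1}+T_0$$

with conditional probability at least $1/2$. The inequality also holds when $t_{s-1}=\infty$.

This event is determined by the random bits and the holders of terms up to $s$. The number of such events thus stochastically dominates a binomial variable with parameters $n/2$ and $1/2$. Hence $t_n\ge nT_0/4$ with probability at least $1/2$.

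If $t<\max\{n,nT_0/4\}$, the output has $x_n=0$ with probability at least $1/2$, so $\mathbb E\|\nabla f\|^2\ge2\varepsilon^2$. The same bound then holds for some fixed choice of holders. This proves the first two terms.

For the third term, [12] shows that, when $\varepsilon^2\le cL\delta$, a zero-respecting algorithm needs $\Omega(L\delta\sigma^2/\varepsilon^4)$ stochastic gradients of a single function in the worst case. Give that function to every client. At most $Nt$ gradients are computed by time $t$. Taking the largest of the three bounds completes the proof. ∎

## Appendix C: Proof of Lemma 1

Let $\kappa=16$ in case (a) and $\kappa=16\log_2(2m)$ in case (b). Put $T_0=T/\kappa$. In case (b), we first treat a single schedule and the sites that it reaches by time $T_0$.

**Step 1: a tree of curves.** We represent the delivery by a tree of curves rooted at the server, with at most one curve per transporter. Each curve is flown during a time window within $[0,T_0]$. It starts at a point that its parent visited no later than the start of that window.

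In case (a), the curves are the tours, with windows $[S_k-\Delta_k,S_k]$. Windows along a path from the root then have disjoint interiors.

In case (b), choose one finite sequence of meetings for each reached site, and let the message spread through these meetings. The curve of a transporter runs from its first receipt of the message until time $T_0$. Its parent is the server or the transporter that brought the message to that point.

Suppose that the parent of $k$ has an index larger than $k$, so that it is no faster. Let $k$ start at its parent's starting point and time, follow the parent to its own former starting point, wait there, and continue as before. Make $k$ a child of its former grandparent. This preserves all the properties above and reduces the sum of the depths.

After finitely many such changes, indices increase along every path from the root. Tiers are therefore nondecreasing along these paths.

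**Step 2: labels.** We distinguish visits to the same location by different curves or at different times. The *charge* of a point on a curve is the length of the whole window in case (a), and the time elapsed since the window began in case (b).

A point $p$ is reached through curves $k_1,\dots,k_r$. Let $\theta_s$ be the charge of the point at which this chain leaves $k_s$, the last such point being $p$. Then $\sum_s\theta_s\le T_0$, and the chain travels at most $V_{k_s}\theta_s$ along $k_s$. For $j\ge\ell(k_r)$, define

$$w_j(p)=\sum_{s=1}^r2^{\,\ell(k_s)-j}\,\theta_s .$$

The server has label zero. Let $F_{j\tau}$ consist of the server and the points on curves of tier at most $j$ with $w_j(p)\le\tau/\kappa$. Labels do not decrease along a chain, so $F_{j\tau}$ is a connected union of initial segments of curves. Write $|F_{j\tau}|$ for their total length.

In case (a), we use all allowances in $\mathcal C_j$. A curve $k$ with window length $\theta$ has length at most $V_k\theta$. It belongs to $F_{j\tau}$ only if $\tau\ge\kappa2^{\ell(k)-j}\theta$. Summing a geometric series and applying (2) gives

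$$\sum_\tau\frac{|F_{j\tau}|}\tau\le\frac2\kappa\sum_{\ell(k)\le j}2^{\,j-\ell(k)}V_k\le\frac{\alpha C_j}4. \tag{8}$$

In case (b), we use only the allowances $\tau\ge T/m$, of which there are at most $\log_2(2m)$. Curve $k$ contributes at most $2^{j-\ell(k)}V_k\tau/\kappa$ to $|F_{j\tau}|$. Hence

$$\sum_{\tau\text{ used}}\frac{|F_{j\tau}|}\tau\le\frac{\log_2(2m)}\kappa\cdot2\alpha C_j=\frac{\alpha C_j}8. \tag{9}$$

**Step 3: moving the networks onto sites.** Let $F$ be any connected finite union of curves that contains the server. Thin $X$ with radii $r_i=\operatorname{dist}(i,F)$, obtaining $Z$. Let $\pi_i$ be a point of $F$ nearest to $i$. For distinct $i,i'\in Z$, (7) gives

$$\operatorname{dist}(\pi_i,\pi_{i'})\ge D_{ii'}-r_i-r_{i'}\ge D_{ii'}/2.$$

Some walk of length at most $2|F|$ traverses $F$. Visit the sites of $Z$ in the order in which this walk meets their points $\pi_i$. The result is a path of length at most $4|F|$. It contains site $0$ and has a site within $4\operatorname{dist}(i,F)$ of every site $i$.

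For each used allowance, let $y^{j\tau}$ be the indicator of the path obtained from $F_{j\tau}$. Set the other $y^{j\tau}$ to zero. By (8) and (9), constraint (5) holds, with a factor of two to spare in case (b).

**Step 4: assigning the sites.** Fix a reached site $i$, with chain $k_1,\dots,k_r$ and charges $\theta_s$. For $0\le j\le m$, let $p_j$ be the point where the chain leaves its last curve of tier at most $j$. If there is no such curve, let $p_j$ be the server.

For $j\ge1$, choose the least used allowance $\tau\ge\kappa w_j(p_j)$. It exists because $w_j(p_j)\le T_0$. Then $p_j\in F_{j\tau}$. Set $z^{j\tau}_{ip}=1$ for the site $p$ of the corresponding path that is nearest to $i$. Constraint (4) holds because this path joins $p$ to site $0$. Constraint (3) holds because $p_m$ is located at $i$.

The least used allowance for $j$ is at most $T/2^{j-1}+2T/m$. Also $\sum_jw_j(p_j)\le2\sum_s\theta_s\le2T_0$. Therefore

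$$\sum_{j=1}^mt_j(i)\le\sum_{j=1}^m\Big(2\kappa w_j(p_j)+\frac T{2^{j-1}}+\frac{2T}m\Big)\le8T.$$

After $p_{j-1}$, the chain uses only tiers $j$ and above. By (1),

$$\sum_{j=1}^m\frac{a_{j-1}(i)}{v_j}\le4\sum_s\theta_s\sum_{j\le\ell(k_s)}\frac{v_{\ell(k_s)}}{v_j}\le\frac{16}3T_0\le T.$$

This proves (6) and completes case (a).

**Step 5: averaging.** In case (b), apply Steps 1–4 to each schedule in the distribution. Let $y$ be twice the expectation of the resulting vectors. For each $i$, let its variables $z$ be their conditional expectation given that $i$ is reached.

Constraints (3) and (6) are preserved by averaging. Constraint (4) holds because the conditioning event has probability at least $1/2$. Constraint (5) holds by the spare factor of two. ∎

## Appendix D: Proof of Lemma 2

**Length of the paths.** Fix $j$. Put $\bar y^\tau=\sum_{\tau'\le\tau}y^{j\tau'}$ and $W_\tau=\sum_eD_e\bar y^\tau_e$. By (5),

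$$\sum_\tau W_\tau/\tau\le2\alpha C_j. \tag{10}$$

Let $\tau_j(i)=\tau$. Two applications of Markov's inequality show that at least half of the assignment of $i$ has allowance at most $\tau$ and exit site within $r_i$ of $i$. By (4), every cut separating site $0$ from the ball of radius $r_i$ around $i$ has $\bar y^\tau$-capacity at least $1/2$.

By (7), the balls of radius $2r_i$ around the sites $i\in Z_{j\tau}\setminus\{0\}$ are disjoint and avoid site $0$. Integrate the cut inequality over the balls around $i$ with radii between $r_i$ and $2r_i$, and sum over $i$. An edge $e$ contributes to at most two of these integrals, and at most $D_e\bar y^\tau_e$ to each. Thus

$$\sum_{i\in Z_{j\tau}\setminus\{0\}}r_i/2\le2W_\tau .$$

For each such $i$, the max-flow min-cut theorem gives a flow of value $1/2$ from site $0$ to the ball of radius $r_i$. Extend it to $i$ by adding capacity of cost at most $r_i/2$. Now double all capacities. The result costs at most $6W_\tau$ and gives capacity at least one to every cut that separates $Z_{j\tau}$.

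In a metric, a minimum spanning tree on a set of terminals costs at most twice any capacity vector with this property [17]. The tree on $Z_{j\tau}$ therefore has length at most $12W_\tau$, and the path has length at most $24W_\tau$.

**The crew suffices.** Define the *demand* of the path of allowance $\tau$ as its length divided by $192\alpha\tau$. By (10), the demands sum to at most $C_j/4$. A finished path uses a total speed of at most its demand plus $V_1$. An unfinished path has used less than its demand.

There are $j$ paths. If the crew ran out, its total speed would be less than

$$C_j/4+(j-1)V_1\le C_j/2,$$

since $C_j\ge4^{j-1}V_1\ge4(j-1)V_1$. But its total speed is at least $3C_j/4$. So the splitting step succeeds.

**Delay.** Fix a site $i$. Let $u_0=0$, and for $j\ge1$ choose $u_j\in Z_{j\tau_j(i)}$ within $16a_j(i)$ of $i$. By (3), $u_m=i$. Let $A_j$ denote the function $A$ after crew $j$ has been placed, with $A_0(0)=0$.

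If $u_j\ne0$, it lies in the stretch of some transporter $k$ of crew $j$. Write $\tau=\tau_j(i)$, and let $p$ be the first site of that stretch. Then

$$D_{u_{j-1}p}\le16a_{j-1}(i)+16a_j(i)+192\alpha V_k\tau.$$

A tour with hub $u$ takes time at most $2D_{up}/V_k+384\alpha\tau$, and $u_{j-1}$ was a candidate hub. Using $V_k>v_j/\alpha$ and $\tau\le4t_j(i)$, we obtain

$$A_j(u_j)\le A_{j-1}(u_{j-1})+32\alpha\,\frac{a_{j-1}(i)+a_j(i)}{v_j}+3072\,\alpha\,t_j(i).$$

This also holds when $u_j=0$. Sum over $j$, using $v_{j+1}\le v_j$, $a_m(i)=0$ and (6). The result is $A_m(i)\le3072\alpha\cdot9T=27648\alpha T$.

After the unused tours are deleted, this bounds the delay. The parent of a tour is the server or belongs to an earlier crew, so the depth is at most $m$. ∎

## Appendix E: Proof of Theorem 3

The initial guess violates (6) at a site farthest from the server. Hence, for the final value $T$, the program $\mathrm{LP}(T/2)$ is infeasible. Lemma 1(a) gives $T<32\Delta^*$, and Lemma 2 gives $\Delta\le27648\alpha T\le c_0\alpha\Delta^*$.

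The fastest transporter alone achieves delay at most $2N\max_iD_{0i}/V_1$. Only $O(\log N)$ programs are therefore solved, and the running time is polynomial.

Put $T_0=T/(32\log_2(2m))$, so that $T_0\ge\Delta/(c_0\alpha\log_2(2m))$. Consider the finite zero-sum game in which one player picks a site and the other picks a set of sites that some schedule reaches by time $T_0$. The second player wins if the set contains the site. By Lemma 1(b), the value of the game for that player is less than $1/2$.

The minimax theorem now gives the distribution $\mu$. In particular, no schedule reaches all sites by time $T_0$. Hence $B^*\ge T_0$, which is the remaining bound. ∎

## Appendix F: Proof of Theorem 4

### A. Upper Bounds

The upper bound in (iii) is Theorem 3 with $\alpha=4$.

For (i), take $\alpha=\lceil4K^{1/(2h)}\rceil$, and suppose that $m>h$. The transporters after index $b'_h$ then have total speed at least $(\alpha-1)C_h\ge\alpha^hV_1/2$. Each has speed at most $v_h/\alpha\le\alpha^{-h}V_1$. This gives $K\ge\alpha^{2h}/2>K$, a contradiction. So $m\le h$, and Theorem 3 applies.

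For (ii), take $\alpha=\lceil4K^{1/(3h-1)}\rceil$ and change the definition of $v_{j+1}$ to

$$v_{j+1}=\min\{V_{b_{j+1}},\ v_j/\alpha^2\}.$$

Inequalities (1) and the stated properties of the crews still hold, so Lemma 2 remains valid. Now $v_h/\alpha\le\alpha^{1-2h}V_1$, and the same count gives $m\le h$.

Let $T_0=2B^*$. Take a schedule that reaches all sites by time $T_0$, and form the tree of curves in Step 1 of Appendix C. For any index $b$, the server and the curves of transporters $1,\dots,b$ form a connected set of length at most $P_bT_0$. Every site is within $V_{b+1}T_0$ of it, where $V_{K+1}=0$.

We claim that for each $j$ there is a connected set of length $O(\alpha C_jT_0)$ that contains the server and comes within $v_{j+1}T_0$ of every site. Here $v_{m+1}=0$. If $j=m$ or $v_{j+1}=V_{b_{j+1}}$, take $b=b_{j+1}-1$.

Otherwise take $b=b'_j$ and $r=v_jT_0/\alpha$. The $r$-neighborhood of the resulting set is connected and contains all sites. It meets $O(1+C_jT_0/r)=O(C_jT_0/r)$ squares of a grid of side $r$. Draw a mesh of spacing $r/\alpha=v_{j+1}T_0$ in each of these squares, and join the server to the mesh. Each square needs length $O(\alpha r)$, which proves the claim.

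Move the set for $j$ onto sites by Step 3 of Appendix C, and give it the allowance $T/2^{j-1}$. If $T$ is a sufficiently large constant times $2^hT_0$, this satisfies (3)–(5). The left side of (6) is at most $2T+4mT_0\le9T$. Lemma 2 gives $\Delta_h^*=O(2^h\alpha B^*)$.

### B. Lower Bound in General Metrics

Let $\beta\ge2$ be an integer. Build a tree rooted at the server, with a client at every node. The root has one child, and each node at depths $1,\dots,h$ has $\beta^2$ children. The $\beta^{2j}$ edges from depth $j$ to depth $j+1$ have *type* $j$ and length $\beta^{-j}$.

For each edge of type $j$, provide one transporter of type $j$ and speed $\beta^{-j}$. There are at most $2\beta^{2h}$ transporters. Letting each shuttle along its own edge gives $\Delta^*_{h+1}\le2(h+1)$.

Consider a plan of depth at most $h$ and delay $\Delta<\beta/(2h)$. No transporter of type greater than $j$ has time to cross an edge of type $j$. For $j\ge1$, the tours of types less than $j$ have total length at most $2\Delta\beta^{j-1}$. They cross at most a fraction $2\Delta/\beta<1/h$ of the edges of type $j$.

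By a union bound, some leaf has a root path on which each edge is crossed only by transporters of its own type. The chain of that leaf must cross all these edges, so it contains all $h+1$ types. This is a contradiction. Hence $\Delta_h^*\ge\beta/(2h)$, and the largest $\beta$ with $2\beta^{2h}\le K$ proves (i).

### C. Lower Bound in the Plane

Let $\beta$ be a large integer. Set $u_0=1$ and $u_j=\beta^{1-2j}$ for $j\ge1$. For $0\le j\le h$, provide $\beta^j/u_j$ transporters of type $j$ and speed $u_j$. There are at most $2\beta^{3h-1}$ in total. Define

$$Y_j=\Big\{\sum_{s=1}^jd_s\beta^{-2s}:\ d_s\in\{0,\dots,\beta-1\}\Big\},\qquad X=\big(\beta^{-2h}\mathbb Z\cap[0,1)\big)\times Y_h .$$

The server is at the origin.

Cut each row with height in $Y_j$ into half-open intervals of length $u_j$, and give each interval to a transporter of type $j$. The single tour of type $0$ has its hub at the server. For $j\ge1$, the hub is obtained from the left endpoint of the interval by setting $d_j=0$. It lies on a tour of type $j-1$, within $u_j$ of that endpoint. Each tour takes time at most $4$, so $\Delta^*_{h+1}\le4(h+1)$.

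Now consider a plan of depth at most $h$ with $T:=\max\{\Delta,1\}\le\beta$. Every chain omits some type $j$. We show that each $j$ accounts for a fraction $O(T/\beta)$ of the sites.

A site whose chain omits type $0$ is within $T/\beta$ of the server. Such sites form a fraction at most $2T/\beta$.

For $j\ge1$, put $r=\beta^{-2j}$. A site whose chain omits type $j$ is within $Tu_{j+1}\le r$ of the server or of a tour of type less than $j$. A tour of type $s<j$ has length at most $Tu_s$, and $Tu_s\ge r$. Its $r$-neighborhood therefore meets $O(Tu_s/r)$ squares of the half-open grid of side $r$. These types have total speed at most $2\beta^{j-1}$, so $O(T\beta^{j-1}/r)$ squares are met in all.

The heights of the sites in one square share their first $j$ digits. A square thus holds at most a fraction $r\beta^{-j}$ of the sites, which gives the claimed fraction $O(T/\beta)$.

Summing over $j$ gives $T=\Omega(\beta/h)$. The largest $\beta$ with $2\beta^{3h-1}\le K$ proves (ii).

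### D. Lower Bound at Unlimited Depth

Fix an integer $M\ge2$. For $a=1,\dots,M$, set

$$\omega_a=\lceil M^2/a^2\rceil,\qquad W=\sum_a\omega_a,\qquad p_a=\omega_a/W,\qquad H=\sum_a1/a .$$

Then $M^2\le W\le3M^2$ and $1/(3a^2)\le p_a\le2/a^2$.

**The instance.** We build a tree and a fleet in $M$ stages. Transporters of stage $j$ have speed $u_j=M^{-3j}$. There is one transporter of stage $1$, based at the server. Each transporter of stage $j$ has $M$ targets of its own, ranked $1,\dots,M$. Each target is joined to the transporter's base by an edge of length $u_j/2$.

For $j<M$, a target of rank $a$ is the base of $M^3\omega_a$ transporters of stage $j+1$. Stage $j$ thus has $n_j=(M^3W)^{j-1}$ transporters, and the whole fleet has at most $(3M^5)^M$. The total speed $n_ju_j$ grows by a factor $W\ge4$ per stage.

Choose a random leaf by descending from the server. At each stage, pick a uniformly random transporter based at the current node, and move to its target of rank $a$ with probability $p_a$. The ranks $a_1,\dots,a_M$ are independent, each with mean at most $2H$. By induction, the transporter picked at stage $j$ is uniform among all $n_j$. A given edge of stage $j$ and rank $a$ is therefore used with probability $p_a/n_j$.

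Call a leaf *good* if $\sum_ja_j\le M+4MH$. By Markov's inequality, the random leaf is good with probability at least $1/2$, even conditionally on the value of any one $a_j$. Place clients at the good leaves and their ancestors.

**A fast schedule.** Each transporter waits until its base is reached. It then visits its targets in order of rank, returning to its base after each. Every visit takes one time unit, so $B^*\le5MH$.

**Every relay plan is slow.** We show that $\Delta\ge MH^2/48$. We may assume that $\Delta<M^3$. Then an edge of stage $j$ can be crossed only by tours of stages at most $j$.

Write $s(k)$ for the stage of transporter $k$. For an edge $e$ of stage $j$ above a good leaf, let

$$\theta_e=\min\{2^{\,s(k)-j}\Delta_k:\ \text{the tour of }k\text{ crosses }e\}.$$

Every edge on the root path of a good leaf is crossed by a member of that leaf's chain. Summing a geometric series for each member gives

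$$\sum_{e\text{ on the root path}}\theta_e\le2\Delta. \tag{11}$$

A closed tour crosses each of its edges at least twice, so tour $k$ crosses at most $V_k\Delta_k/u_j$ edges of stage $j$. Consequently,

$$\sum_{e\text{ of stage }j}\frac1{\theta_e}\le\sum_{s\le j}2^{\,j-s}\frac{n_su_s}{u_j}\le2n_j. \tag{12}$$

Let $\nu_e$ be the probability that the random leaf is good and lies below $e$. For the edges of stage $j$ and rank $a$, each $\nu_e$ is at most $p_a/n_j$, and their sum is at least $p_a/2$. Hence

$$\sum_{e\text{ of stage }j}\sqrt{\nu_e}\ge\sum_a\frac{p_a/2}{\sqrt{p_a/n_j}}\ge\frac{H\sqrt{n_j}}{2\sqrt3}.$$

The Cauchy–Schwarz inequality and (12) give $\sum_{e\text{ of stage }j}\nu_e\theta_e\ge H^2/24$. Summing over the stages and applying (11) yields $2\Delta\ge MH^2/24$.

Therefore $\Delta^*/B^*\ge H/240$. For the largest $M$ with $(3M^5)^M\le K$, we have $H\ge\ln M=\Omega(\log\log K)$. This proves (iii). ∎
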